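# Necessary Bandwidth in Multi-Server Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-server protocol, users spread their data over several servers so that the view of half the servers, together with any users, is differentially private. Cryptography makes such protocols both accurate and cheap for users. We show that against an unbounded adversary they cannot be both. If each of $n$ users sends $b$ bits and the inputs are i.i.d., the output carries only $O(b\log n)$ bits of information about the histogram of the inputs, however much the parties interact. This determines the optimal error, up to logarithmic factors, for histograms ($\sqrt{n/b}$) and distinct elements ($n/\sqrt b$). It also shows that uniformity testing needs $\tilde\Omega(d/\alpha^2\sqrt b)$ samples. Finally, we prove that anonymous broadcast of $\ell\ge 2\log n$ bits requires every user to send $\Omega(n\ell)$ bits, even if anonymity is relaxed to a differential guarantee. Thus Chaum's DC-nets are optimal.

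## 1 Introduction

The multi-server model of differential privacy replaces the trusted analyst with $k\ge2$ servers, some of which may collude with each other and with users [Ste20, CY23]. Cheu and Yan [CY23] proved the first lower bounds for non-interactive protocols in this model. When the adversary is unbounded and controls $\lceil k/2\rceil$ servers, parity learning and feature selection need exponentially more samples than in the central model. They name low bandwidth, alongside few rounds, as a requirement of practical protocols, but their bounds do not address it.

For the tasks that motivate the model, bandwidth is the main obstacle. To compute a histogram with constant error, each user can secret-share a one-hot vector. Even after hashing, that vector has about $n$ entries. Practical systems shorten it with cryptography, such as distributed point functions [BGI16] or public-key encryption [BGG+22]. The same holds for anonymous broadcast, which lets servers emulate the shuffle model. DC-nets [Cha88] withstand unbounded adversaries, but each user sends as many bits as there are in all the messages combined.

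Is this cost inherent? It takes only $\log d$ bits to share an element of $[d]$, and the servers could then talk for as long as they like. Differential privacy also lets them learn something about every user, so lower bounds for secure computation do not apply. We show that the cost is inherent nonetheless.

### 1.1 Our Results & Techniques

Our main result says that a protocol learns little more about the unordered sample than what a single user uploads.

**Theorem 1.1 (Informal).** *Suppose a multi-server protocol is $O(1)$-differentially private against an unbounded adversary who controls $\lceil k/2\rceil$ servers, and each user sends $b\ge1$ bits. If the $n$ inputs are i.i.d., the mutual information between their histogram and the output is $O(b\log n)$.*

The protocol may use any number of rounds and any shared keys. Users may talk to each other, and everything that servers send is free.

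Table 1 lists the consequences. The last row comes from a separate argument.

| Task | Unbounded adversary, bandwidth $b$ (this work) | With distributed point functions |
|---|---|---|
| Histograms, $d\ge n$ | error $\tilde\Theta(\sqrt{n/b})$ | error $O(1)$ |
| Uniformity testing | $\tilde\Omega(d/\alpha^2\sqrt b)$ samples | $O(d^{2/3})$ samples for constant $\alpha$ |
| Distinct elements | error $\tilde\Theta(n/\sqrt b)$ | error $O(\sqrt n)$ |
| Anonymous broadcast, $\ell\ge2\log n$ | $b=\Theta(n\ell)$ | $b=O(\ell+\lambda\log n)$ |

*Table 1. Here $\varepsilon$ and $k$ are constants, and $\log n\lesssim b\le n$ in the first three rows. The computational protocols in those rows use $O(\lambda\log(nd))$ bits, where $\lambda$ is the security parameter.*

The matching protocols are non-interactive, so interaction does not help. The corruption threshold is also exact: if fewer than $k/2$ servers are corrupt, users can share their raw inputs and the servers can compute any function of them [BGW88]. Our bounds therefore have the following implication:

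> To be both accurate and light on users, a multi-server protocol needs a computational assumption or an honest majority of servers.

To prove Theorem 1.1, we split the servers into a left and a right coalition and move the users from one side to the other, one at a time. Moving user $i$ changes the left side's estimate of the remaining histogram. Before the move the left side knows the estimate, and after the move the right side knows it. The two estimates thus behave like additive shares of a vector that is correlated with user $i$'s input. Our key lemma shows that privacy and bandwidth together limit this correlation, as if the vector had only $O(b)$ dimensions. A telescoping sum then bounds the information.

For testing and distinct elements, we apply the theorem to both sides of a cut. This gives a two-party transcript with little information about either side's histogram, and such a transcript cannot detect correlation between the sides. For anonymous broadcast, we show that a user who sends few bits can be replaced by random guesses, and we then splice together two executions of the resulting two-party protocol.

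We do not optimize logarithmic factors or the dependence on $\varepsilon$. We leave open the trade-off between bandwidth and samples for parity learning.

### 1.2 Related Work

The closest result is by Chen, Özgür, Cormode, and Bharadwaj [COCB23]. They study single-server aggregation in which the server must learn exactly nothing beyond the sum. They show that each message is as long as the rate-distortion function of that sum. Theorem 1.1 has a similar conclusion for i.i.d. inputs, but it assumes only differential privacy and allows any communication pattern. The weaker assumption changes the answer: histograms with error $\Delta$ cost about $n/\Delta$ bits in their model and about $n/\Delta^2$ in ours.

Asi et al. [AFN+26] prove lower bounds for adaptive algorithms that access data only through Gaussian aggregation. Barnes, Chen, and Özgür [BCO20] bound Fisher information in the local model. McGregor et al. [MMP+10] treat two parties who each hold raw data. None of these results bounds the upload of general multi-server protocols. In the shuffle model, polylogarithmic bandwidth suffices for polylogarithmic histogram error [GGK+21] and for $\tilde O(\sqrt n)$ error on distinct elements [CGKM21]. Our bounds separate that model from ours at equal bandwidth.

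Known limits on anonymous communication [DMMK18, KKS20] count messages and latency in particular classes of protocols. We count bits in arbitrary protocols.

We use several existing tools. The fact that public discussion cannot increase conditional mutual information is standard in key agreement and secure computation [Mau93, WW14]. We also use the I-MMSE identity [GSV05], a variational bound from contrastive learning [OLV18], Paninski's perturbations [Pan08], and the cut-and-paste idea [BJKS04]. Lemma 4.4 is a second-moment form of an argument by Hadar, Liu, Polyanskiy, and Shayevitz [HLPS19].

## 2 Preliminaries

Information is measured in nats, and $\log$ has base 2. We write $P\approx_{\varepsilon,\delta}Q$ if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$.

**Fact 2.1 (I-MMSE [GSV05]).** *Let $Y$ be a random vector with finite second moment. Let $Q_\gamma=\sqrt\gamma\,Y+Z$, where $Z$ is an independent standard Gaussian vector. Then*
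$$\int_0^\Gamma \mathbb E\|Y-\mathbb E[Y\mid Q_\gamma]\|^2\,d\gamma=2I(Y;Q_\Gamma).$$

### 2.1 Multi-Server Protocols

There are $n$ users, who hold inputs $x_1,\dots,x_n$, and $k\ge2$ servers. Every set of parties has an independent, finitely supported random *key* known to its members. This covers private coins, public coins, and pairwise pads.

A protocol is a finite sequence of steps. In each step, a designated party sends a bit string to a designated set of recipients. The string is a function of the sender's *view*: its input, its keys, and the messages it has seen. Messages are self-delimiting, meaning that each recipient can compute from its view a prefix-free set that contains the message. This set may contain only the empty string, so steps can be skipped adaptively. In the last step, a server announces the output to everyone.

**Definition 2.2 (Bandwidth).** A protocol has *bandwidth* $b$ if, on every input, each user sends at most $b$ bits in expectation. A message with several recipients counts once.

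A coalition is *permitted* if it contains at most $\lceil k/2\rceil$ servers. It may contain any users. Its view is the tuple of its members' views.

**Definition 2.3 (Privacy [CY23]).** A protocol is *$(\varepsilon,\delta)$-private* if the view of every permitted coalition satisfies $\mathrm{View}(x)\approx_{\varepsilon,\delta}\mathrm{View}(x')$ whenever $x,x'$ differ on one user outside the coalition.

### 2.2 Cuts

The *common part* of two disjoint coalitions consists of the keys and messages known to both. It is a function of either view, and it contains the output.

**Lemma 2.4.** *Suppose the inputs are independent. Let two disjoint coalitions have views $U,V$ and common part $T$.*

1. *If they cover all parties, then $U$ and $V$ are independent given $T$.*
2. *If they cover all parties but one user, then $I(U;V\mid T)\le b\ln2$.*

*Proof.* We track $I(U;V\mid T)$ through the execution. It starts at zero, because the keys and inputs are independent.

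Suppose the first coalition sends a message $y$, which is a function of $U$. If the second coalition does not receive it, nothing changes. Otherwise the new value is $I(U;V\mid T,y)=I(U;V\mid T)-I(y;V\mid T)$, which is no larger.

Suppose the uncovered user sends $y$ and the first coalition receives it. Whether or not the second receives it too, the new value is at most $I(U,y;V\mid T)$. This exceeds the old value by at most the entropy of $y$ given $U$. By Kraft's inequality, that entropy is at most $\mathbb E|y|\ln 2$. The remaining cases are symmetric. ∎

## 3 From Bandwidth to Information

**Theorem 3.1.** *Let $\Pi$ be $(\varepsilon,\delta)$-private with bandwidth $b$. Partition the parties into permitted coalitions $\mathcal L,\mathcal R$ and $m$ further users. Suppose all inputs are independent, and those of the $m$ users are drawn from a distribution $D$ with support size $d$. Let $H=(N_x)_x$ be the histogram of these $m$ inputs, let $L$ be the view of $\mathcal L$, and let*
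$$\kappa=160e^\varepsilon(b+1)+8\delta d .$$
*Then*
$$I(L;H)\le4\kappa(1+\ln m)\tag{1}$$
*and*
$$\sum_x\frac{\operatorname{Var}(\mathbb E[N_x\mid L])}{mD(x)}\le2\kappa.\tag{2}$$

The logarithm in (1) cannot be removed. For constant $\varepsilon$ and $\delta$, the counting protocol in [CY23, Appendix A] has constant bandwidth and constant error, so it reveals $\Omega(\log m)$ bits about a binomial count.

The proof has three stages. We first bound what a coalition can infer about one user. We then prove the key lemma about shares. Finally, we sum over users. Throughout, functions on the support of $D$ carry the inner product $\langle f,g\rangle=\sum_xD(x)f(x)g(x)$.

### 3.1 Properties of Posteriors

Fix a user with input $X\sim D$. Let $U$ be the view of a permitted coalition that excludes this user. Define $r_U(x)=\Pr[X=x\mid U]/D(x)$ and $K=2e^\varepsilon$.

**Claim 3.2.** *For every $x$, $\Pr[r_U(x)>K\mid X=x]\le2\delta$. Moreover, $\mathbb E\|r_U-1\|^2\le\kappa$.*

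*Proof.* Let $E=\{u:r_u(x)>K\}$. Bayes' rule gives $\Pr[U\in E]\le\Pr[U\in E\mid X=x]/K$. Averaging the privacy guarantee over the independent inputs gives $\Pr[U\in E\mid X=x]\le e^\varepsilon\Pr[U\in E]+\delta$. The first statement follows. Since $r_U(x)\le1/D(x)$, we also have $\mathbb E\|r_U\|^2=\mathbb E\,r_U(X)\le K+2\delta d\le\kappa$. ∎

### 3.2 A Single User

Suppose two coalitions compute functions $A$ and $B$ from their views. If these were additive shares of the one-hot encoding of $X$, then for uniform $D$ the value $(A-B)(X)$ would be $\sqrt d$ times the norm of $A-B$. The next lemma replaces $d$ by $\kappa$.

**Lemma 3.3.** *Let $U,V$ be the views of disjoint permitted coalitions that cover everyone except a user with input $X\sim D$. Let $A$ be a function on the support of $D$ that is determined by $U$, and let $B$ be one determined by $V$. Then*
$$\big(\mathbb E|A(X)-B(X)|\big)^2\le\kappa\,\mathbb E\|A-B\|^2 .$$

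*Proof.* Let $T$ be the common part, $W=A-B$, and $s^2=\mathbb E\|W\|^2$. We may assume $s>0$. Let $Y$ be $A$ or $B$ according to an independent fair coin. Let $Z$ be a standard Gaussian for our inner product, and put $Q_\gamma=\sqrt\gamma\,Y+Z$. Define
$$C_\gamma(q,t)=\mathbb E[Y\mid Q_\gamma=q,T=t],\qquad e(\gamma)=\mathbb E\|Y-C_\gamma(Q_\gamma,T)\|^2 .$$

*Low bandwidth makes $Y$ easy to denoise.* Set $\Gamma=1/s^2$ and $Q^A=\sqrt\Gamma A+Z$. Then
$$I(A;Q^A\mid T)\le I(V;Q^A\mid T)+I(U;Q^A\mid V)\le b\ln2+\tfrac12 .$$
The first term is at most $I(V;U\mid T)$, which Lemma 2.4 bounds. The second is at most the expected KL divergence between standard Gaussians centered at $\sqrt\Gamma A$ and $\sqrt\Gamma B$, which is $\Gamma s^2/2$. The same bound holds for $B$, and the coin adds at most $\ln2$. Applying Fact 2.1 for each value of $T$ gives
$$\int_0^\Gamma e(\gamma)\,d\gamma\le 2(b\ln2+\tfrac12+\ln2)\le2.5(b+1).\tag{3}$$

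*Privacy makes the denoising error small at $X$.* Fix $U,V,X$. Let $p_A,p_B$ be the densities of $\sqrt\gamma A+Z$ and $\sqrt\gamma B+Z$. For every $q$,
$$W(X)^2\le2\,(A-C_\gamma(q,T))(X)^2+2\,(B-C_\gamma(q,T))(X)^2 .$$
If $\gamma\|W\|^2\le1$, Pinsker's inequality gives $\int\min(p_A,p_B)\ge1/2$. Integrating against $\min(p_A,p_B)$ therefore yields
$$W(X)^2\,\mathbb 1[\gamma\|W\|^2\le1]\le4h_U(X)+4h_V(X),\tag{4}$$
where $h_U(x)=\int p_A(q)\,(A-C_\gamma(q,T))(x)^2\,dq$, and $h_V$ is defined likewise from $B$.

Let $G$ be the event that $r_U(X)\le K$ and $r_V(X)\le K$. The function $h_U$ is nonnegative and determined by $U$, so
$$\mathbb E[h_U(X)\mathbb 1_G]\le K\,\mathbb E\sum_xD(x)h_U(x).$$
The same holds for $h_V$, and the two right-hand sides sum to $2Ke(\gamma)$. Multiply (4) by $\mathbb 1_G$, take expectations, and integrate over $\gamma\in[0,\Gamma]$. By (3),
$$\mathbb E\left[\frac{W(X)^2\,\mathbb 1_G}{\max(s^2,\|W\|^2)}\right]\le8K\int_0^\Gamma e(\gamma)\,d\gamma\le20K(b+1).$$
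The denominator has mean at most $2s^2$. Cauchy–Schwarz gives $(\mathbb E|W(X)|\mathbb 1_G)^2\le40K(b+1)s^2$.

Outside $G$, we use $|W(X)|\le\|W\|/\sqrt{D(X)}$. Cauchy–Schwarz and Claim 3.2 give
$$(\mathbb E|W(X)|\mathbb 1_{G^c})^2\le s^2\,\mathbb E[\mathbb 1_{G^c}/D(X)]\le4\delta ds^2 .$$
Combining the two parts, $(\mathbb E|W(X)|)^2\le(80K(b+1)+8\delta d)s^2=\kappa s^2$. ∎

### 3.3 Summing over Users

Number the $m$ users $1,\dots,m$. Let $L_i$ be the view of $\mathcal L\cup\{1,\dots,i\}$, and let $R_i$ be the view of all other parties. Thus $L_0=L$.

#### 3.3.1 Step One: Tracking the Posterior Mean

Let $\phi_x=\mathbb 1_{\{x\}}/D(x)-1$. Then $\langle f,\phi_x\rangle=f(x)$ whenever $f$ has mean zero under $D$. Define the mean-zero functions
$$S_i=\sum_{j>i}\phi_{x_j},\qquad M_i=\mathbb E[S_i\mid L_i],\qquad A_i=\mathbb E[S_i\mid L_{i-1}],\qquad g_i=\mathbb E[\phi_{x_i}\mid L_{i-1}],$$
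and the numbers
$$v_i=\mathbb E\|g_i\|^2,\qquad c_i=\mathbb E\langle A_i,g_i\rangle,\qquad s_i^2=\mathbb E\|A_i-M_i\|^2 .$$
Note that $1+g_i$ is the posterior ratio of $x_i$ given $L_{i-1}$. Hence $v_i\le\kappa$ by Claim 3.2.

**Claim 3.4.** *$c_i^2\le\kappa s_i^2$.*

*Proof.* We have $c_i=\mathbb E\langle A_i,\phi_{x_i}\rangle=\mathbb EA_i(x_i)$. The view $L_i$ contains $x_i$, and $x_i$ is independent of $S_i$, so $\mathbb EM_i(x_i)=\mathbb E\langle S_i,\phi_{x_i}\rangle=0$. Hence $c_i=\mathbb E(A_i-M_i)(x_i)$.

The sum $S_i$ is a function of $R_i$. By part 1 of Lemma 2.4, $M_i$ depends on $L_i$ only through the common part of $L_i$ and $R_i$. So $M_i$ is determined by $R_i$, while $A_i$ is determined by $L_{i-1}$. Apply Lemma 3.3 to these two views. ∎

Now $M_{i-1}=A_i+g_i$. Also $A_i=\mathbb E[M_i\mid L_{i-1}]$, so $\mathbb E\|A_i\|^2=\mathbb E\|M_i\|^2-s_i^2$. Since $M_m=0$, for every $t$ we get
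$$0\le\mathbb E\|M_t\|^2=\sum_{i>t}(v_i+2c_i-s_i^2).\tag{5}$$
By Claim 3.4, $2c_i-s_i^2\le\kappa$, so $\mathbb E\|M_0\|^2\le2\kappa m$. This is (2), because $M_0(x)=\mathbb E[N_x\mid L]/D(x)-m$.

We also use the nonnegativity in (5). Let $\bar c$ be the average of $c_i$ over $i>t$. Claim 3.4 and (5) give $\bar c^2\le\kappa(\kappa+2\bar c)$, so $\bar c\le3\kappa$. Therefore
$$\sum_{i>t}(v_i+c_i)\le4\kappa(m-t)\quad\text{for every }t.\tag{6}$$

#### 3.3.2 Step Two: Tracking the Information

Let $H_i$ be the histogram of $x_{i+1},\dots,x_m$, and let $\Phi_i=I(L_i;H_i)$.

**Claim 3.5.** *$\Phi_{i-1}-\Phi_i\le(v_i+c_i)/(m-i+1)$.*

*Proof.* Write $U=L_{i-1}$, $X=x_i$, and $w=m-i+1$. The pairs $(X,H_i)$ and $(X,H_{i-1})$ determine each other, and $X$ is independent of $H_i$. The chain rule gives
$$\Phi_{i-1}+I(U;X\mid H_{i-1})=I(U;X)+I(U,X;H_i)\le I(U;X)+\Phi_i .$$

Given $H_{i-1}$, the input $X$ is a uniformly random member of that multiset. Given $U$ as well, consider the predictor that reweights the members by $r_U=1+g_i$. Its log-loss is at least the conditional entropy of $X$. Hence
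$$I(U;X\mid H_{i-1})\ge\mathbb E\ln\frac{r_U(X)}{\frac1w\sum_{j\ge i}r_U(x_j)}\ge I(U;X)-\frac1w\sum_{j\ge i}\mathbb Eg_i(x_j),$$
where we used $\mathbb E\ln r_U(X)=I(U;X)$ and $\ln(1+y)\le y$. The term $j=i$ equals $v_i$. The other terms sum to $\mathbb E\langle g_i,S_i\rangle=c_i$. ∎

We have $\Phi_m=0$. The weights $1/(m-i+1)$ increase with $i$, so summation by parts and (6) give
$$I(L;H)=\Phi_0\le\sum_{i=1}^m\frac{v_i+c_i}{m-i+1}\le4\kappa\sum_{w=1}^m\frac1w .$$
This proves (1) and completes the proof of Theorem 3.1. ∎

## 4 Lower Bounds for Multi-Server Protocols

In this section $\varepsilon=O(1)$. Hidden constants may depend on the bound on $\varepsilon$, but not on $k$.

### 4.1 Histograms

**Definition 4.1.** A protocol *computes histograms over $[d]$ with error $\Delta$* if, for every input and every $x\in[d]$, its estimate $\hat N_x$ is within $\Delta$ of the count $N_x$ with probability at least $99/100$.

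**Theorem 4.2.** *Let $\delta\le10^{-3}$ and $\Delta\ge1$. If an $(\varepsilon,\delta)$-private protocol with bandwidth $b$ computes histograms over $[d]$ with error $\Delta$, then $b+1=\Omega(\min(d,n/\Delta^2))$.*

*Proof.* Let $d'=\min(d,\lfloor n/(800\Delta^2)\rfloor)$. We may assume $d'\ge2$. Draw the inputs uniformly from $[d']$. For $x\in[d']$, the centered count $W=N_x-n/d'$ has variance $\sigma^2=(n/d')(1-1/d')\ge400\Delta^2$. Its fourth moment is at most $3\sigma^4+\sigma^2\le4\sigma^4$, so Hölder's inequality gives $\mathbb E|W|\ge\sigma/2$.

Let $\psi\in\{\pm1\}$ be the sign of $\hat N_x-n/d'$. If $\psi W\ne|W|$, then either $|W|\le\Delta$ or the estimate failed. By Cauchy–Schwarz,
$$\mathbb E[\psi W]\ge\sigma/2-2\Delta-2\sigma/10\ge\sigma/5 .$$
Apply Theorem 3.1 with $\mathcal L,\mathcal R$ the two halves of the servers. Since $L$ determines $\psi$, we have $\operatorname{Var}(\mathbb E[N_x\mid L])\ge\sigma^2/25$. Then (2) gives
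$$(d'-1)/25\le320e^\varepsilon(b+1)+16\delta d',$$
and the theorem follows. ∎

### 4.2 Uniformity Testing

We first prove an indistinguishability result that also serves for distinct elements. In a domain of size $d\ge4$, form $\lfloor d/4\rfloor$ disjoint pairs $\{(j,+1),(j,-1)\}$. Let $\mathcal O$ be the set of remaining elements. The distribution $D_\theta$ gives mass $(1+y\theta_j)/d$ to $(j,y)$ and mass $1/d$ to each element of $\mathcal O$. We draw $\theta_j=\frac12\sin\xi_j$, where the $\xi_j$ are independent standard Gaussians.

**Theorem 4.3.** *Let $2\le n\le d$ and $\delta\le d^{-11}$. Let $\Pi$ be $(\varepsilon,\delta)$-private with bandwidth $b$. Its outputs on $n$ uniform samples and on $n$ samples from a random $D_\theta$ are within statistical distance*
$$O\!\left(\frac nd\sqrt{b+1}\,\log^{3/2}n\right).$$

The proof uses the following lemma.

**Lemma 4.4.** *Let $f,g$ be bounded random vectors that are independent, and also independent given $T$. Suppose $\mathbb Ef_jf_{j'}=0$ for $j\ne j'$. Put*
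$$F_j=\mathbb E[f_j^2\mid T],\qquad \mu_j=\mathbb E\big[\mathbb E[f_j\mid T,f_{<j}]^2\mid T\big],$$
$$G_j=\mathbb E[g_j^2\mid T],\qquad \nu_j=\mathbb E\big[\mathbb E[g_j\mid T,g_{>j}]^2\mid T\big].$$
*Then $\mathbb E\big[\mathbb E[f\cdot g\mid T]^2\big]\le\sum_j\mathbb E[\mu_jG_j+\nu_jF_j]$.*

*Proof.* Fix $T$, and let $\Sigma_f,\Sigma_g$ be the conditional covariance matrices. Conditional independence gives $\operatorname{Var}(f\cdot g\mid T)\ge\operatorname{tr}(\Sigma_f\Sigma_g)$.

Gram–Schmidt gives $\Sigma_f=PP^\top$ with $P$ lower triangular. Here $P_{jj}^2$ is the mean squared error of the best affine predictor of $f_j$ from $f_{<j}$, so $P_{jj}^2\ge F_j-\mu_j\ge0$. In the reverse order, it gives $\Sigma_g=QQ^\top$ with $Q$ upper triangular and $Q_{jj}^2\ge G_j-\nu_j\ge0$. Both $P^\top$ and $Q$ are upper triangular, so
$$\operatorname{tr}(\Sigma_f\Sigma_g)=\|P^\top Q\|_F^2\ge\sum_jP_{jj}^2Q_{jj}^2\ge\sum_j(F_jG_j-\mu_jG_j-\nu_jF_j).$$
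On the other hand, $\mathbb E(f\cdot g)^2=\sum_j\mathbb Ef_j^2g_j^2=\sum_j\mathbb EF_jG_j$. Subtract the expected conditional variance. ∎

*Proof of Theorem 4.3.* If every user has its own independent $\theta$, the inputs are i.i.d. uniform. We pass from this case to a single shared $\theta$ by merging blocks of users along a balanced binary tree. The sizes of the merged blocks sum to at most $n\lceil\log n\rceil$. It therefore suffices to show that merging two blocks of total size $m$ moves the output by $O\big((m/d)\sqrt{(b+1)\log n}\big)$. The inputs outside the two blocks are independent of those inside, so we fix them.

*Interpolation.* Let the blocks use the Gaussian vectors $\xi$ and $\xi'$. Let $\Psi(\xi,\xi')$ be the probability that the output lies in a set $E$. Give $\xi_j$ and $\xi'_j$ correlation $\rho$, so that the merge takes $\rho$ from 0 to 1. Gaussian integration by parts gives
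$$\frac{d}{d\rho}\mathbb E\Psi=\mathbb E\sum_j\partial_{\xi_j}\partial_{\xi'_j}\Psi .$$

From now on, fix $\xi$ and $\xi'$, so that all inputs are independent. The sum above equals $\mathbb E[\mathbb 1_E\,f\cdot g]$, where $f_j=\sum_i\partial_{\xi_j}\ln D_\theta(x_i)$ over the first block, and $g_j$ is the analogue for the second. A user contributes to $f_j$ only if its input lies in pair $j$. The contribution then has magnitude at most 1 and conditional mean 0. In particular, $\mathbb E[f_j\mid f_{<j}]=0$, and likewise $\mathbb E[g_j\mid g_{>j}]=0$.

Split all parties into two permitted coalitions, one containing each block. Let $T$ be their common part. It contains the output, so it suffices to prove
$$\mathbb E\big[\mathbb E[f\cdot g\mid T]^2\big]=O\big((m/d)^2(b+1)\log n\big).\tag{7}$$
By Lemma 2.4, $f$ and $g$ are independent given $T$. Each is a function of its block's histogram, and $T$ is known to the opposite coalition. Two applications of (1) give
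$$I(T;f)+I(T;g)=O((b+1)\log n).\tag{8}$$

*Second moments.* For a set $S$ of one or two users in the first block, let $\bar P_S(\tau\mid x)$ be the probability that $T=\tau$ when their inputs are redrawn uniformly from $\mathcal O$. Let $\mathrm{Bad}$ be the event that, for some such $S$, the realized value $\tau$ of $T$ satisfies $\Pr[T=\tau\mid x]>2e^{2\varepsilon}\bar P_S(\tau\mid x)$. The opposite coalition knows $T$, so group privacy and the argument of Claim 3.2 give $\Pr[\mathrm{Bad}]=O(m^2\delta)$.

Condition on $T$, on the inputs outside $S$, and on no input of $S$ lying in a pair before $j$. This determines $f_{<j}$. Pair $j$ has mass $2/d$ and $\mathcal O$ has mass at least $1/2$. By Bayes' rule, the probability that all inputs of $S$ lie in pair $j$ and $\mathrm{Bad}$ does not occur is at most $2e^{2\varepsilon}(4/d)^{|S|}$. Since $|f_j|$ is at most the number of the block's inputs in pair $j$,
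$$\mathbb E[f_j^2\mid T,f_{<j}]\le\Lambda+m^2\Pr[\mathrm{Bad}\mid T,f_{<j}],\qquad\Lambda=40e^{2\varepsilon}m/d .$$
By averaging, the same inequality holds given only $T$ or only $f_{<j}$. By Markov's inequality, each of these three conditional second moments is at most $2\Lambda$, except with probability $\eta=O(\delta d^4)$. The symmetric statements hold for $g$.

*Conclusion.* For distributions $p,q$ of a real variable $y$, Cauchy–Schwarz gives
$$(\mathbb E_py-\mathbb E_qy)^2\le\sum(\sqrt p-\sqrt q)^2\cdot\sum y^2(\sqrt p+\sqrt q)^2\le2\,\mathrm{KL}(p\|q)\,(\mathbb E_py^2+\mathbb E_qy^2).$$
Apply this to the laws of $f_j$ given $(T,f_{<j})$ and given $f_{<j}$. On the exceptional events, use $|f_j|,|g_j|\le m$. In the notation of Lemma 4.4,
$$\mathbb E\mu_j\le8\Lambda\,I(T;f_j\mid f_{<j})+2\eta m^2,\qquad\mathbb E\mu_jG_j\le2\Lambda\,\mathbb E\mu_j+\eta m^4 .$$
The chain rule now gives $\sum_j\mathbb E\mu_jG_j\le16\Lambda^2I(T;f)+O(\delta d^9)$, and $\delta d^9\le d^{-2}\le\Lambda^2$. The sum of $\mathbb E\nu_jF_j$ is bounded in the same way. Lemma 4.4 and (8) give (7). ∎

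**Definition 4.5.** An *$\alpha$-uniformity tester* receives i.i.d. samples from a distribution on $[d]$. With probability at least $2/3$, it must accept the uniform distribution and reject any distribution at statistical distance more than $\alpha$ from it.

**Theorem 4.6.** *Let $d$ and $1/\alpha$ be at least a sufficiently large constant, and let $\delta\le(\alpha^2/d)^{11}$. An $(\varepsilon,\delta)$-private $\alpha$-uniformity tester with bandwidth $b$ needs*
$$n=\Omega\!\left(\frac{d}{\alpha^2\sqrt{b+1}\,\log^{3/2}(d/\alpha)}\right).$$

*Proof.* Build $D_\theta$ on a domain of size $td$. Fix a $t$-to-one map onto $[d]$ that sends $t$ pairs onto each of the $\lfloor d/4\rfloor$ pairs of $[d]$, preserving signs. Each user applies this map and then runs the tester. Privacy and bandwidth are unchanged, and uniform inputs stay uniform.

The image of $D_\theta$ has distance at least $\frac1d\sum_j|\bar\theta_j|$ from uniform, where the $\bar\theta_j$ are independent averages of $t$ coordinates of $\theta$. Each $|\bar\theta_j|$ has mean $\Theta(t^{-1/2})$ and variance at most $1/t$. So with probability at least $0.9$ the distance exceeds $c/\sqrt t$, for a constant $c\in(0,1)$.

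Take $t=\lfloor c^2/\alpha^2\rfloor$. The tester then separates the two cases of Theorem 4.3 with advantage at least $1/5$. Either $n>td$, or that theorem gives the bound. ∎

The tester of Amin, Joseph, and Mao [AJM20] reads only noisy counts of a random partition of $[d]$ into $w$ cells. For constant $\varepsilon$, it uses $O(d/(\alpha^2\sqrt w)+\sqrt d\,w^{1/4}/\alpha)$ samples. Servers can compute such counts with bandwidth $O(w\log n)$. So Theorem 4.6 is tight up to logarithms whenever the first term dominates.

### 4.3 Distinct Elements

**Definition 4.7.** A protocol *counts distinct elements with error $\Delta$* if, on every input, it estimates the number of distinct values within $\Delta$ with probability at least $99/100$.

**Theorem 4.8.** *Let $n$ be sufficiently large, $b\le n$, and $\delta\le n^{-22}$. An $(\varepsilon,\delta)$-private protocol with bandwidth $b$ that counts distinct elements of $[n^2]$ has error*
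$$\Delta=\Omega\!\left(\frac{n}{\sqrt{b+1}\,\log^{3/2}n}\right).$$

*Proof.* Restrict the domain to size $d=\lceil Cn\sqrt{b+1}\log^{3/2}n\rceil$. Choose the constant $C$ so that the distance in Theorem 4.3 is below $1/2$. Note that $n/d\to0$ and $n^2/d\to\infty$.

Under a distribution $D$ with masses $O(1/d)$, the number of distinct values has mean
$$n-\binom n2\sum_xD(x)^2+O(n^3/d^2).$$
Resampling one input changes this number by at most 1, and changes it with probability $O(n/d)$. By the Efron–Stein inequality, its variance is $O(n^2/d)$.

The sum $\sum_xD(x)^2$ is $1/d$ for the uniform distribution. It is $(1+\Omega(1))/d$ for $D_\theta$, with probability $1-o(1)$ over $\theta$. So, with probability $1-o(1)$, the counts in the two cases lie on opposite sides of a fixed interval of length $\Omega(n^2/d)$. An error below half that length would contradict Theorem 4.3. ∎

### 4.4 Anonymous Broadcast

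**Definition 4.9.** In *anonymous broadcast*, each user holds an $\ell$-bit message. On every input, the output is the multiset of messages with probability at least $99/100$. The protocol is *$(\varepsilon,\delta)$-anonymous* if the view of every permitted coalition satisfies $\mathrm{View}(x)\approx_{\varepsilon,\delta}\mathrm{View}(x')$ whenever $x'$ is obtained from $x$ by exchanging the messages of two users outside the coalition.

**Theorem 4.10.** *Let $n\ge3$, $\delta\le e^{-2\varepsilon}/7$, and $\ell\ge\log n+C$ for a sufficiently large constant $C$. In any $(\varepsilon,\delta)$-anonymous broadcast of uniformly random messages, every user sends $\Omega(n(\ell-\log n))$ bits in expectation.*

Fix a user $i$. Let $\beta$ be the number of bits it sends, and let $m=\lfloor(n-1)/2\rfloor$. Split the other parties into permitted coalitions $\mathcal L,\mathcal R$ with at least $m$ users each. Let $T$ be their common part.

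**Claim 4.11.** *There are nonnegative functions $p_\tau,q_\tau$ such that, for all inputs $x$ and all $B$,*
$$\sum_\tau p_\tau(x_{\mathcal L})q_\tau(x_{\mathcal R})\le1\qquad\text{and}\qquad\Pr[T=\tau,\ \beta\le B\mid x]\le2^Bp_\tau(x_{\mathcal L})q_\tau(x_{\mathcal R}).$$

*Proof.* Let two players run $\mathcal L$ and $\mathcal R$ without user $i$. When that user is due to speak, the player who runs its first recipient computes the recipient's prefix-free set. It guesses each member $y$ with probability $2^{-|y|}$, and aborts with the remaining probability. It forwards the guess if the other player also runs a recipient. The players also abort on views where the protocol is undefined.

This is a two-party protocol whose public coins are the common keys. The probability that it completes with common part $\tau$ therefore factors as $p_\tau(x_{\mathcal L})q_\tau(x_{\mathcal R})$. For any inputs and keys, it reproduces the real execution with probability $2^{-\beta}$. ∎

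*Proof of Theorem 4.10.* Match $m$ users of $\mathcal L$ with $m$ users of $\mathcal R$. Draw uniform messages $z_{j,0},z_{j,1}$ for each matched pair $j$, and a uniform message for each unmatched user. Call the whole collection $z$. Draw a uniform $\sigma\in\{0,1\}^m$. The left user of pair $j$ gets $z_{j,\sigma_j}$, and the right user gets $z_{j,1-\sigma_j}$. Let $S$ be the event that the output is correct. It is determined by $z$ and $T$.

*Anonymity leaves $\sigma$ uncertain.* To flip $\sigma_j$, exchange the message of user $i$ with that of the left user, then the right user, then the left user again. Each exchange lies outside one of the coalitions, and both coalitions know $T$. So for fixed $z$ and $\sigma_{-j}$, the two laws $P_0,P_1$ of $T$ satisfy $P_0\approx_{3\varepsilon,3/7}P_1$. Hence
$$\sum_{\tau\in S}\min(P_0(\tau),P_1(\tau))\ge e^{-3\varepsilon}(0.99-3/7)\ge2\omega,\qquad\omega:=e^{-3\varepsilon}/4 .$$

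Draw $\sigma'$ from the posterior of $\sigma$ given $(z,T)$, independently of $\sigma$. Then
$$\Pr[S,\ \sigma_j\ne\sigma'_j]=2\,\mathbb E[\mathbb 1_S\operatorname{Var}(\sigma_j\mid z,T)]\ge2\,\mathbb E[\mathbb 1_S\operatorname{Var}(\sigma_j\mid z,T,\sigma_{-j})]\ge\omega .$$
The last step uses $2\pi(1-\pi)\ge\min(\pi,1-\pi)$ for the posterior probability $\pi$ that $\sigma_j=1$. Call two strings *far* if they differ in at least $\omega m/2$ places. Summing over $j$ shows that, with probability at least $\omega/2$, the event $S$ holds and $\sigma,\sigma'$ are far.

*Splicing two executions.* Set $B=16\,\mathbb E\beta/\omega$ and $\Gamma=16\cdot2^B/\omega$. Write $p_\tau(z,\sigma)$ and $q_\tau(z,\sigma)$ for the factors of Claim 4.11, and $P(\tau\mid z)$ for $\Pr[T=\tau\mid z]$. Call $\sigma$ *good* if
$$P(T\mid z)\le\Gamma\,p_T(z,\sigma)\,q_T(z,\sigma).$$
By Claim 4.11, the probability that $\beta\le B$ and $\sigma$ is not good is at most $2^B/\Gamma=\omega/16$. By Markov's inequality, $\Pr[\beta>B]\le\omega/16$. The triple $(z,T,\sigma')$ has the same law as $(z,T,\sigma)$. So with probability at least $\omega/4$, the event $S$ holds and $\sigma,\sigma'$ are far and both good.

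In that case, multiply the two inequalities and regroup the factors. After possibly exchanging $\sigma$ and $\sigma'$,
$$P(T\mid z)\le\Gamma\,p_T(z,\sigma)\,q_T(z,\sigma').$$
Summing this bound over the pairs $(z,\tau)$ for which it can occur gives
$$\frac\omega4\le\Gamma\sum_{\sigma,\sigma'\text{ far}}\mathbb E_z\sum_\tau p_\tau(z,\sigma)\,q_\tau(z,\sigma')\,\mathbb 1_S(z,\tau).$$

If $\sigma_j\ne\sigma'_j$, both factors use $z_{j,\sigma_j}$ and neither depends on $z_{j,1-\sigma_j}$. Yet $S$ requires that unused message to be among the $n$ messages announced in $\tau$. This has probability at most $n2^{-\ell}$, independently for each such $j$. Hence
$$\omega/4\le\Gamma\,4^m\,(n2^{-\ell})^{\omega m/2}.$$
Taking logarithms,
$$B\ge\frac{\omega m}2(\ell-\log n)-2m-\log(64/\omega^2).$$
The theorem follows, since $\mathbb E\beta=\omega B/16$. ∎

## A Matching Protocols

These protocols combine standard ingredients. They are non-interactive, use public coins, and tolerate $k-1$ corrupt servers. We treat $\varepsilon$ and $k$ as constants.

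**Noisy sums [Ste20].** Each user has a public group label and a vector in $\mathbb Z_q^w$ with at most one nonzero entry, equal to $\pm1$. It splits the vector into $k$ additive shares, so the bandwidth is $kw\lceil\log q\rceil$. Each server sums its shares within each group. To every entry it adds independent integer noise with $\Pr[\eta]\propto e^{-\varepsilon|\eta|/2}$, modulo $q$. The servers then add their tables in sequence.

Suppose one server and one user are honest. The user's shares at the other servers are independent of its vector. Given these shares and the other parties' inputs and coins, the view is a function of the user's vector plus the honest server's noise. The vector has $\ell_1$-sensitivity 2, so the protocol is $(\varepsilon,0)$-private.

**Claim A.1.** *For $w\le n$, histograms can be computed with error $O(\sqrt{n/w})$ and bandwidth $O(w\log n)$. They can also be computed with error $O(1)$ and bandwidth $O(d\log n)$.*

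*Proof.* For the second statement, sum one-hot vectors in a single group. For the first, we use a grouped count sketch [CCF02]. Assign each user a uniform group $\gamma_i\in[G]$, where $G=\lceil n/w\rceil$. Choose a random $h:[d]\to[w]$ and random signs $s_\gamma(x)$. User $i$ places $s_{\gamma_i}(x_i)$ in entry $h(x_i)$. Let $C$ be the resulting table, with entries lifted to $(-q/2,q/2]$. The estimate is $\hat N_x=\sum_\gamma s_\gamma(x)C_{\gamma,h(x)}$.

For a suitable $q=\mathrm{poly}(n)$, none of these entries wraps around, except with probability $1/400$. Let $u$ count the users with $x_i\ne x$ and $h(x_i)=h(x)$. Except with probability $1/400$, we have $u\le400n/w$. Each of these users contributes a random sign to the error. Two such signs are correlated only if the users share both a value and a group. Given $h$, the sum of these signs and the noise therefore has second moment at most $u+u^2/G+O(G)=O(G)$. Apply Chebyshev's inequality. ∎

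**Claim A.2.** *For $w\le n$, distinct elements can be counted with error $O(n/\sqrt w)$ and bandwidth $O(w)$.*

*Proof.* We use the parity encoding of [BCJM21], with $q=2$ and one group. Hash the domain randomly to $[n]$. A user whose hash is at most $w$ places a fair random bit in that entry. All other entries are zero.

Given the hash, the noisy entries $C_1,\dots,C_w$ are independent. The mean of $(-1)^{C_t}$ is a known constant $\rho>0$ if bucket $t$ is empty, and 0 otherwise. If there are $F$ distinct values, the buckets are empty with probability $(1-1/n)^F$, and these events are negatively correlated. So the average of $(-1)^{C_t}/\rho$ has mean $(1-1/n)^F$ and variance $O(1/w)$. This function of $F$ has slope of magnitude $\Omega(1/n)$ on $[0,n]$. Inverting it gives error $O(n/\sqrt w)$. ∎

**Claim A.3 ([Cha88, BdB89]).** *For $\ell\ge\log n$, there is a $(0,0)$-anonymous broadcast with bandwidth $O(n\ell)$.*

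*Proof.* Take a prime $q$ with $2^\ell<q<2^{\ell+1}$. Each user additively shares $(x_i,x_i^2,\dots,x_i^n)\in\mathbb F_q^n$, and the servers sum the shares without noise. By Newton's identities, the sum determines the multiset. If one server is honest, the view depends on the honest users' messages only through the sum of their vectors. ∎
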